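# Distribution Free Convergence Rates for Sequential Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

In numerical integration one expects smoother integrands to require fewer evaluations. Sequential Bayesian quadrature (SBQ), which greedily minimizes the posterior variance of an integral, is known to meet this expectation for regular target distributions. For a general target, the known guarantee is the Monte Carlo rate $N^{-1/2}$. We remove the regularity assumption by studying the norm of a minimum norm interpolant: The amount by which this norm can still grow bounds the average pointwise uncertainty, for any nodes. For Sobolev kernels of order $s$ in dimension $d$, we deduce the rate $N^{-\min(s/d,1)}$ for every probability measure with a moment of order above $d/2$, with one logarithmic factor at $s=d$. This is the optimal quadrature rate when $s<d$. We prove that the saturation at $1/N$ cannot be avoided when $d\ge4$, and that for signed targets the worst-case rate is exactly $N^{-1/2}$ at every smoothness.

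## 1 Introduction

A function with $s$ derivatives in $d$ dimensions can be integrated from $N$ well-placed evaluations with error $N^{-s/d}$. Finding good nodes for a given distribution is difficult, so in practice they are often chosen one at a time. We ask how much is lost by doing so.

We examine *sequential Bayesian quadrature* (SBQ), which adds the node that most reduces the worst-case error in a reproducing kernel Hilbert space. Huszár and Duvenaud (2012) observed fast convergence and asked for its rate. The optimal Sobolev rate was recently established for targets that are doubling on their support (GKQ, 2026). This leaves out Gaussian targets and densities that vanish rapidly. It also gives no uniform guarantee for empirical measures, whose doubling constants can be arbitrarily large.

Our starting point is the analysis of the *minimum norm* (MN) solution by Bibas and Feder (2021). They show that a new sample increases its squared norm by the squared prediction error divided by $\|x_\bot\|^2$, where $x_\bot$ is the part of the sample orthogonal to the training data. They use this identity to obtain a measure of uncertainty without distributional assumptions: When the norm has little room to grow, the label is confined to a narrow range.

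SBQ maximizes exactly this increment, and its squared error is the remaining room for growth, which we call the *norm gap*. We show that for a positive target, a small gap forces $\|x_\bot\|$ itself to be small on average. The recursion then forces a large next step.

Our contributions are as follows.

- **Bounding the uncertainty by the norm gap.** The bound holds for all nodes and all probability measures, with no geometric condition on either.
- **Deriving a distribution free rate.** SBQ has error $O(N^{-s/d})$ for $s<d$, $O(\log N/N)$ for $s=d$, and $O(1/N)$ for $s>d$. The target enters only through one moment.
- **Proving matching lower bounds.** The rate $1/N$ is sharp over Sobolev kernels when $s>\max(d,d/2+2)$. For signed targets the rate $N^{-1/2}$ is sharp for every $s$.

For $d\ge4$ these results determine the worst-case exponent at every smoothness. We also show that SBQ can be suboptimal for standard compactly supported kernels, and that it beats Monte Carlo for kernels of mixed smoothness.

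## 2 Related work

**Sequential Bayesian quadrature.** Santin et al. (2022) identified SBQ with the $f/P$-greedy interpolation method. They proved the rate $N^{-1/2}$, following DeVore and Temlyakov (1996) and Wirtz and Haasdonk (2013), and described it as preliminary because experiments converge faster. Pronzato (2021) obtained the same order for finite candidate sets. The survey of Mahsereci and Karvonen (2026, Section 5.2) also regards this rate as likely conservative.

The closest work is GKQ (2026). It gives entropy-based bounds for a family of greedy rules, and proves the rate $N^{-s/d}$ for SBQ with positive targets that are doubling on their support. That result is stronger than ours for doubling targets when $s\ge d$. We treat arbitrary targets, and show that some restriction beyond positivity is necessary for high smoothness.

Other selection rules were analyzed by Kanagawa and Hennig (2019), Siegel and Xu (2022), and Wenzel et al. (2023). Such analyses use the small uncertainty at the selected nodes. SBQ divides by this uncertainty, so its being small says little about the remaining points.

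**Integration and approximation.** Lower bounds for quadrature classically use nonnegative functions that vanish at the nodes, such as bumps (Bakhvalov, 1959) or squares. Hinrichs et al. (2021) developed a related method based on squared kernels. Krieg and Sonnleitner (2020) characterized Sobolev errors for Lebesgue measure through the holes in the node set. However, an arbitrary measure need not put any mass in these holes. Our test function is instead built from the uncertainty itself, and we bound its norm by the usual paraproduct splitting of frequencies.

## 3 Notation and preliminaries

Let $k$ be a bounded continuous kernel on a closed set $\mathcal X\subset\mathbb R^d$, with Hilbert space $H$ and features $k_x=k(\cdot,x)$. The target $\mu$ is a signed measure on $\mathcal X$ of total variation at most one. We write $\mu(f)=\int f\,d\mu$ and $\theta_\mu=\int k_x\,d\mu(x)$.

**The minimum norm solution.** Given nodes $x_1,\dots,x_N$, let $\theta_N^*$ be the MN interpolant of the labels $\theta_\mu(x_n)$. Let $\Pi_N$ be the orthogonal projection onto the space $H_N$ of functions vanishing at the nodes. Define
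$$r_N=\theta_\mu-\theta_N^*=\Pi_N\theta_\mu,\qquad P_N(x)=\|\Pi_Nk_x\|,\qquad E_N=\|r_N\|.$$
The *uncertainty* $P_N(x)$ is $\|x_\bot\|$ in feature space, also called the power function. The number $E_N$ is the worst-case error of the optimally weighted quadrature rule. We have
$$P_N(x)=\sup_{f\in H_N,\ \|f\|\le1}|f(x)|,\qquad E_N=\sup_{f\in H_N,\ \|f\|\le1}\mu(f),\tag{1}$$
$$E_N^2=\|\theta_\mu\|^2-\|\theta_N^*\|^2=\mu(r_N).\tag{2}$$

**Theorem 1** (Bibas and Feder, 2021, Theorem 3). *Adding the node $x$ gives*
$$\|\theta_{N+1}^*\|^2=\|\theta_N^*\|^2+G_N(x),\qquad G_N(x)=\frac{r_N(x)^2}{P_N(x)^2},$$
*where $G_N(x)=0$ if $P_N(x)=0$.*

*Proof.* If $P_N(x)>0$, the span of the features gains the unit vector $\Pi_Nk_x/P_N(x)$. Its inner product with $\theta_\mu$ is $r_N(x)/P_N(x)$. Otherwise the span is unchanged. ∎

This identity is also classical in kernel interpolation.

**The SBQ learner.** We call $G_N(x)$ the *gain*. For $\tau\in(0,1]$, a *$\tau$-run* selects nodes with $G_N(x_{N+1})\ge\tau\sup_{\mathcal X}G_N$. A run is *exact* if $\tau=1$. Allowing $\tau<1$ covers approximate optimization and suprema that are not attained.

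**Sobolev kernels.** Fix $s>d/2$ and put $\nu=s-d/2$. Let $W=H^s(\mathbb R^d)$, with squared norm proportional to $\int|\hat f|^2(1+|\omega|^2)^s d\omega$. We normalize it so that its kernel $\kappa$ equals one on the diagonal.

We call $k$ an *$A$-Sobolev kernel* if $H$ consists of the restrictions of $W$ to $\mathcal X$, and its norm is within a factor $A$ of the smallest $W$-norm of an extension. Matérn kernels of smoothness $\nu$ are examples. By (1), $P_N\le A$ and $E_N\le A$.

The constants $c,C>0$ depend only on fixed parameters such as $s,d,A$, and never on the nodes.

## 4 The norm gap of the minimum norm solution

We show that the norm gap bounds the average uncertainty. Section 5.2 turns this into a convergence rate.

Fix $p>d/2$ and let $\rho(x)=(1+|x|)^{-p}$. For $j\in\mathbb Z^d$ and $R\ge1$, put
$$w_j=(1+|j|)^s,\qquad S(R)=\sum_{|j|\le R}w_j^{-1},\qquad T(R)=\sum_{|j|>R}w_j^{-2}\le CR^{-2\nu}.$$

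**Theorem 2.** *For every $A$-Sobolev kernel, every probability measure $\mu$, all nodes and all $R\ge1$,*
$$\int P_N^2\,\rho\,d\mu\le C\left(R^{-2\nu}+E_N\,S(R)\right),\tag{3}$$
*where $C$ depends only on $s,d,A,p$.*

*Proof.* We first work on the torus $(\mathbb R/2\pi\mathbb Z)^d$, with norm $\|g\|_{\rm per}^2=\sum_jw_j^2|\hat g_j|^2$ and a finite node set $Y$. Define
$$a(x)=\left(e^{ij\cdot x}/w_j\right)_j\in\ell^2,$$
and let $b(x)$ be its truncation to $|j|\le R$. Let $Q$ project onto the orthogonal complement of $\{a(y):y\in Y\}$. Our test function is
$$F_Y(x)=2\operatorname{Re}\,b(x)^*Qa(x).$$
It vanishes on $Y$. Moreover,
$$\|Qa\|^2+\|Qb\|^2-F_Y=\|Q(a-b)\|^2\le T(R).$$
A function $g$ vanishing on $Y$ can be written as $g(x)=\theta^*a(x)$ with $Q\theta=\theta$ and $\|\theta\|=\|g\|_{\rm per}$. Hence
$$F_Y+T(R)\ge0,\qquad |g(x)|^2\le\|g\|_{\rm per}^2\left(F_Y(x)+T(R)\right).\tag{4}$$

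To bound the norm of $F_Y$, expand
$$b(x)^*Qa(x)=\sum_{|l|\le R}\sum_j\frac{Q_{lj}}{w_lw_j}e^{i(j-l)\cdot x}.$$
Every row and column of $Q$ has norm at most one, and $w_{j-l}\le2^s\max(w_j,w_l)$. For fixed $l$, the terms with $|j|\ge|l|$ have distinct frequencies, so their sum has norm at most $2^s/w_l$. For fixed $j$, the terms with $|j|<|l|\le R$ similarly contribute at most $2^s/w_j$. In both cases the fixed index has length at most $R$. Therefore
$$\|F_Y\|_{\rm per}\le2^{s+2}S(R).\tag{5}$$

Appendix B patches these functions into $F\in W$ that vanishes at the nodes and satisfies
$$P_N^2\rho\le CF+C'T(R)\ \text{ on }\mathcal X,\qquad\|F\|_W\le CS(R).\tag{6}$$
Since $\mu$ is positive, we may integrate the first inequality. By (1), $\mu(F)\le CE_NS(R)$, which proves (3). ∎

The nodes enter this proof only through the bound $\|Q\|\le1$. They may cluster or lie on a hyperplane, and $\mu$ may concentrate next to them.

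## 5 Sequential Bayesian quadrature for arbitrary targets

### 5.1 Formal problem definition

Fix $s,d,A$ and $\tau\in(0,1)$, and let $\Omega=[0,6]^d$. The side length only simplifies the constructions. Let $\mathcal E_N^+$ be the supremum of $E_N$ over all $A$-Sobolev kernels on $\Omega$, all probability measures, and all $\tau$-runs. Define $\mathcal E_N^\pm$ in the same way with signed measures of total variation at most one.

We seek the orders of these two quantities. The benchmark is the classical bound $E_N\ge cN^{-s/d}$, which holds for the uniform distribution and any nodes (Bakhvalov, 1959; see Appendix E).

### 5.2 The error upper bound

**Lemma 1.** *If $E_N>0$, then $\sup G_N\ge E_N^4\big/\left(\int P_N\,d|\mu|\right)^2$.*

*Proof.* We have $|r_N|\le(\sup G_N)^{1/2}P_N$. Substitute this in (2). ∎

**Lemma 2.** *Let $a,c>0$. If $\varepsilon_n\ge0$ and $\varepsilon_{n+1}^2\le\varepsilon_n^2-c\varepsilon_n^{2+a}$ for $0\le n<N$, then $\varepsilon_N\le(acN/2)^{-1/a}$.*

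*Proof.* Assume $\varepsilon_N>0$. The inequality $(1-t)^{-a/2}\ge1+at/2$ gives $\varepsilon_{n+1}^{-a}\ge\varepsilon_n^{-a}+ac/2$. Sum over $n$. ∎

With only the bound $P_N\le A$, these lemmas recover the known rate $N^{-1/2}$ for signed targets. Theorem 2 improves the denominator in Lemma 1 as the error decreases.

**Theorem 3.** *Let $k$ be an $A$-Sobolev kernel on any closed set $\mathcal X\subset\mathbb R^d$. Let $\mu$ be a probability measure with $\int(1+|x|)^p d\mu\le M$ for some $p>d/2$. Every $\tau$-run satisfies, for all $N\ge1$,*
$$E_N\le C\begin{cases}N^{-s/d},&s<d,\\(1+\log N)/N,&s=d,\\1/N,&s>d,\end{cases}$$
*where $C$ depends only on $s,d,A,p,M,\tau$.*

*Proof.* Assume $E_N>0$ and put $\varepsilon_n=E_n/A\le1$. In the three cases, $S(R)$ is at most $CR^{d-s}$, $C(1+\log R)$ and $C$, respectively. Cauchy–Schwarz and Theorem 2 with $R=\varepsilon_n^{-1/s}$ give
$$\left(\int P_n\,d\mu\right)^2\le M\int P_n^2\rho\,d\mu\le C\begin{cases}\varepsilon_n^{2-d/s},&s<d,\\\varepsilon_n\left(1+\log(1/\varepsilon_n)\right),&s=d,\\\varepsilon_n,&s>d.\end{cases}$$
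For $s\ne d$, Theorem 1 and Lemma 1 yield the recursion of Lemma 2 with $a=\max(d/s,1)$.

For $s=d$, we may assume $\varepsilon_N\ge1/N$. All earlier errors then satisfy the same bound. Lemma 2 applies with $a=1$ and constant $c/(1+\log N)$. ∎

Four remarks are in order.

1. For Matérn kernels, $s<d$ means $\nu<d/2$. SBQ thus attains $N^{-s/d}$ with the Laplace kernel for $d\ge2$, with $\nu=3/2$ for $d\ge4$, and with $\nu=5/2$ for $d\ge6$.
2. The theorem covers Gaussian mixtures and all compactly supported distributions.
3. If $\mu$ is an empirical measure in a fixed bounded region, SBQ may search over the data points alone. The bound does not depend on their number or arrangement.
4. The proof also applies after any initial set of nodes.

### 5.3 The error lower bound

**Theorem 4.** *There are $A_0,c>0$, depending only on $s,d$, such that the following hold for every $N\ge1$.*

*(a) There are an $A_0$-Sobolev kernel on $\Omega$ and a signed target with density bounded by one such that every exact run has $E_N\ge cN^{-1/2}$.*

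*(b) If $\nu>2$, there are a compact set $\mathcal X\subset\Omega$, an $A_0$-Sobolev kernel and a probability measure such that every exact run has $E_N\ge c/N$.*

*(c) If $\nu>2$, $d\ge2$ and $\tau<1$, there are an $A_0$-Sobolev kernel on $\Omega$, a probability measure and a $\tau$-run with $E_N\ge c_\tau/N$, where $c_\tau>0$ depends only on $s,d,\tau$.*

*In (a) and (b), the maximal gains are attained during these $N$ steps.*

*Proof.* We construct a region that holds an error $E$, but in which a single node gains only $O(E^4)$ for a signed target, or $O(E^3)$ for a positive one. We then change the norm by a bounded factor so that $N$ nodes outside this region each gain $E^2/N$. SBQ prefers these nodes when $E$ is a small multiple of $N^{-1/2}$ or $N^{-1}$, respectively, and the error $E$ remains. Appendices C and D contain the complete proof. ∎

**Corollary 1.** *For $A\ge A_0$ we have $\mathcal E_N^\pm\asymp N^{-1/2}$ for every $s>d/2$, and*
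$$\mathcal E_N^+\asymp N^{-s/d}\quad\text{if }s<d,\qquad\mathcal E_N^+\asymp N^{-1}\quad\text{if }d\ge2,\ s>\max(d,d/2+2).$$
*In particular, $\mathcal E_N^+\asymp N^{-\min(s/d,1)}$ whenever $d\ge4$ and $s\ne d$.*

The instances in Theorem 4 depend on $N$. Given any $\eta_N\to0$, Appendix D combines them into single instances, on unbounded sets, with $E_N\ge\eta_NN^{-1/2}$ in case (a) and $E_N\ge\eta_N/N$ in case (b), infinitely often.

## 6 Examples

### 6.1 Compactly supported kernels

The kernels in Theorem 4 are built to mislead SBQ. A polynomial loss also occurs for fixed standard kernels, such as those of Wendland (2005).

**Theorem 5.** *Let $k(x,x')=\Phi(x-x')$, where $\Phi(0)=1$, $\Phi$ is supported in the unit ball, and $\hat\Phi(\omega)\asymp(1+|\omega|^2)^{-s}$. For every $N$ there are a compact set $\mathcal X\subset\Omega$ and a signed target with density bounded by one such that every $\tau$-run has*
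$$E_N\ge c_\tau N^{-s/(2d)-1/4}.$$
*If $\nu>2$, there are a compact set $\mathcal X\subset\Omega$ and a probability measure such that every exact run, and some $\tau$-run for each $\tau<1$, has*
$$E_N\ge cN^{-2s/(3d)-1/3}.$$

*Proof.* See Appendix E. ∎

The first rate is slower than $N^{-s/d}$ for every $s>d/2$. The second is slower exactly when $s>d$, which is the threshold in Theorem 3.

### 6.2 Kernels of mixed smoothness

A weaker form of Theorem 2 only requires $H$ to be closed under squaring.

**Theorem 6.** *Suppose $\|f^2\|\le D\|f\|^2$ for all $f\in H$. Let $\mu$ be a probability measure whose kernel eigenvalues satisfy $\sum_{i>n}\lambda_i\le Dn^{-\beta}$ for all $n\ge1$, with $\beta>0$. Then every $\tau$-run has $E_N=O\left(N^{-(\beta+1)/(\beta+2)}\right)$.*

*Proof.* The integral $\int P_N^2d\mu$ is the trace of the quadratic form $f\mapsto\mu(f^2)$ on $H_N$. Its $i$-th eigenvalue is at most $\lambda_i$ by the min-max principle. It is also at most $DE_N$, by (1) applied to $f^2\in H_N$. Thus
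$$\int P_N^2d\mu\le\min_{n\ge1}D\left(nE_N+n^{-\beta}\right)\le CE_N^{\beta/(\beta+1)}.$$
Apply Lemmas 1 and 2 with $a=(\beta+2)/(\beta+1)$. ∎

Consider the Korobov kernel $\sum_jv_je^{ij\cdot(x-x')}$, with $v_j=\prod_{i=1}^d(1+|j_i|)^{-2r}$ and $r>1/2$. The squaring condition follows from $\sum_jv_jv_{l-j}\le Cv_l$ and Cauchy–Schwarz. For every $\mu$, the eigenvalue tail is at most the sum of all but the $n$ largest $v_j$, so any $\beta<2r-1$ is allowed. Hence SBQ has error $O(N^{-\alpha})$ for every $\alpha<2r/(2r+1)$, in any dimension and for any distribution.

## 7 Conclusion

The norm gap of the MN solution bounds its average uncertainty for any positive target. Together with the norm recursion, this gives distribution free rates for SBQ. For $d\ge4$, the worst-case exponent over Sobolev kernels is $\min(s/d,1)$. For signed targets it is $1/2$ in every dimension.

Several cases remain open. We do not know whether the logarithm at $s=d$ is needed, or the exact exponent when $d\le3$ and $d<s\le d/2+2$. Our $1/N$ lower bound uses either a restricted candidate set or a bounded number of inexact steps. We also do not determine the worst-case rate for a fixed Matérn kernel with $s>d$, and our results do not cover the Gaussian kernel.

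## A Standard Sobolev estimates

Fix an integer $m>\nu$. Throughout, $0<h\le1$.

**(F1) Localization.** Fix $\zeta\in C_c^\infty(\mathbb R^d)$ and write $\zeta_z=\zeta(\cdot-z)$ for $z\in\mathbb Z^d$. Then
$$\sum_z\|\zeta_zf\|_W^2\le C\|f\|_W^2,\qquad\Big\|\sum_z\zeta_zf_z\Big\|_W^2\le C\sum_z\|f_z\|^2.$$
The last norm may be the $W$-norm or, for periodic $f_z$, the periodic norm. The periodization of $\zeta_zf$ has periodic norm at most $C\|f\|_W$. These bounds follow from the Leibniz rule for integer orders, and by interpolation for other orders.

**(F2) Bumps.** For fixed $U\in C_c^\infty$, a sum of $n$ disjointly supported translates of $h^\nu U(\cdot/h)$ has $W$-norm at most $C\sqrt n$. To see this, compute the norms of integer order and interpolate.

**(F3) Differences.** Let $\sigma$ be a signed measure of total variation $O(1)$, with support of diameter $O(h)$, that annihilates polynomials of degree below $m$. Taylor's formula gives $|\hat\sigma(\omega)|\le C\min(1,|h\omega|^m)$. Cauchy–Schwarz then gives $|\sigma(f)|\le Ch^\nu\|f\|_W$.

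**(F4) Derivatives.** If $\nu>2$, the derivatives of $f$ up to order two are continuous and bounded by $C\|f\|_W$.

## B The norm gap bound (Theorem 2)

We prove (6). Choose $\zeta\in C_c^\infty((-2,2)^d)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[0,1]^d$. Each cube $z+(-2,2)^d$ embeds in the torus, since $4<2\pi$. Let $F_z$ be the function $F_Y$ built from the nodes in this cube, and set
$$F=\sum_{z\in\mathbb Z^d}\rho(z)\zeta_zF_z.$$
Every summand vanishes at all the nodes. Since $\sum_z\rho(z)^2<\infty$, (F1) and (5) give $\|F\|_W\le CS(R)$.

Let $f\in W$ vanish at the nodes. The periodization of $\zeta_zf$ vanishes on $Y$ and equals $f$ on $z+[0,1]^d$. By (1), (4) and (F1),
$$P_N^2\le C\left(F_z+T(R)\right)\quad\text{on }\mathcal X\cap(z+[0,1]^d).$$
On this cube $\rho\le C\rho(z)$. All the functions $F_z+T(R)$ are nonnegative, so
$$P_N^2\rho\le C\sum_z\rho(z)\zeta_z\left(F_z+T(R)\right)\le CF+C'T(R).\qquad∎$$

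## C A kernel that delays SBQ (Theorem 4)

Let $\mathbb B$ be the closed unit ball. We denote coordinates by $x^{(i)}$ and coordinate vectors by $e_i$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to one on $\mathbb B$ and supported in $\{|x|<2\}$. For $j\ge1$ define
$$z_j=2^{-j}e_1,\qquad\pi(t)=\prod_{l=1}^{m-1}(1-2^{-l}t),\qquad\psi_j(x)=2^{-j\nu}\chi(2^jx)\,\pi(2^jx^{(1)}).$$
Each $\psi_j$ is supported in $\mathbb B$. Also $\psi_j(z_j)>0$, and $\psi_j(z_i)=0$ for $i<j$.

The polynomial $\pi$ is nonnegative and nonincreasing on $[0,2]$, and $\chi(2^jx)=1$ on the support of $\psi_{j+1}$. Hence
$$0\le\psi_{j+1}\le\psi_j\le1\quad\text{on }\Omega.\tag{7}$$
Define $c_j(f)$ by the triangular system $f(z_i)=\sum_{j\le i}c_j(f)\psi_j(z_i)$.

**Lemma 3.** *We have $\|\sum_ja_j\psi_j\|_W^2\le C\sum_ja_j^2$ and $\sum_jc_j(f)^2\le C\|f\|_W^2$.*

*Proof.* For $i\le j$, scaling and the identity $2s-\nu=\nu+d$ give
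$$|\langle\psi_i,\psi_j\rangle_W|\le C\|\hat\psi_j\|_\infty\int|\hat\psi_i|(1+|\omega|^2)^sd\omega\le C2^{-(j-i)(\nu+d)}.$$
The Schur test proves the first bound.

Let $\beta_0,\dots,\beta_m$ be the divided difference coefficients at $1,2,4,\dots,2^m$, scaled so that $\beta_0\pi(1)=1$. For $j>m$ put
$$D_jf=2^{j\nu}\sum_{l=0}^m\beta_lf(z_{j-l}).$$
Triangularity gives $D_j\psi_j=1$ and $D_j\psi_i=0$ for $i>j$. For $i<j$ and $0\le l\le m$,
$$\psi_i(z_{j-l})=2^{-i\nu}\pi(2^{i-j}2^l).$$
Indeed, the cutoff equals one if $j-l\ge i$, and both sides vanish otherwise. The right side is a polynomial of degree $m-1$ in $2^l$, so $D_j\psi_i=0$. It follows that $c_j=D_j$ for $j>m$.

Let $f_n$ be the $W$-norm of the part of $f$ with frequencies $2^{n-1}<|\omega|\le2^n$, using $|\omega|\le1$ for $n=0$. The integral of $|\hat f|$ over this set is at most $C2^{-n\nu}f_n$. The Fourier bound in (F3) gives
$$|D_jf|\le C\sum_{n\ge0}2^{(j-n)\nu}\min\left(1,2^{(n-j)m}\right)f_n.$$
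Since $0<\nu<m$, this is a convolution with a summable sequence. Young's inequality bounds $\sum_{j>m}c_j(f)^2$. The first $m$ functionals are fixed combinations of point evaluations, so they are bounded too. ∎

**Lemma 4.** *For every $K\ge1$ there is $A=A(K,s,d)$ with the following property. Let $\mathcal X\subset\Omega$ be compact and contain $z_1,\dots,z_N$. Let $Y\subset\mathcal X\setminus\mathbb B$ be finite, and let $\mu$ be supported in $\mathcal X\setminus\mathbb B$. Suppose that $E>0$ and $u\in W$ satisfy:*

1. *$u$ vanishes on $Y\cup\mathbb B$, $\|u\|_W\le K$, and $\mu(u)=E$.*
2. *$|\mu(f)|\le KE\|f\|_W$ whenever $f$ vanishes on $Y$.*
3. *For each $x\in\mathcal X$ there is $g$, vanishing on $Y\cup\mathbb B$, with $\|g\|_W\le1$ and $|u(x)|\le|g(x)|/(4A\sqrt N)$.*

*Then there is an $A$-Sobolev kernel for which every exact run started from $Y$ has error at least $E$ after $N$ further steps. The maximal gain is attained at each of these steps.*

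*Proof.* For $j\le N$ put $\tilde\psi_j=\psi_j+(-1)^jN^{-1/2}u$. Let $V$ consist of the functions $v\in W$ that vanish on $Y\cup\{z_1,\dots,z_N\}$ and have $\mu(v)=0$.

Write $f=f_\parallel+f_0$, where $f_0$ is the $W$-orthogonal projection onto the functions vanishing on $Y$. There is a unique decomposition
$$f_0=\sum_{j\le N}a_j\tilde\psi_j+bu+v,\qquad v\in V,$$
namely
$$a_j=c_j(f_0),\qquad b=\frac{\mu(f_0)}{E}-N^{-1/2}\sum_{j\le N}(-1)^ja_j.$$
Define
$$\|f\|_*^2=\|f_\parallel\|_W^2+\sum_{j\le N}a_j^2+b^2+\|v\|_W^2.$$
Lemma 3 and conditions 1 and 2 give
$$\|a\|_2\le C\|f_0\|_W,\qquad|b|\le(K+C)\|f_0\|_W,\qquad\Big\|\sum_ja_j\tilde\psi_j\Big\|_W\le(K+C)\|a\|_2.$$
By the triangle inequality, $\|\cdot\|_*$ and $\|\cdot\|_W$ are equivalent with a constant $A(K,s,d)$. This defines $A$, without using condition 3. We take the kernel of $\|\cdot\|_*$ and restrict it to $\mathcal X$. Gains and errors depend only on kernel values on $\mathcal X$, so we may compute them in $(W,\|\cdot\|_*)$.

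We claim that after $t$ further steps, the functions vanishing at the nodes form the space
$$V_t=\operatorname{span}(\tilde\psi_{t+1},\dots,\tilde\psi_N,u)\oplus V.$$
This holds for $t=0$. If it holds for $t$, the residual and uncertainty are
$$r=\frac{E}{\sqrt N}\sum_{j=t+1}^N(-1)^j\psi_j+E\left(2-\frac tN\right)u,\qquad P(x)^2=\sum_{j=t+1}^N\tilde\psi_j(x)^2+u(x)^2+k_V(x,x),\tag{8}$$
where $k_V$ is the kernel of $V$. Let $t<N$.

For $x\in\mathcal X\setminus\mathbb B$, the function $g$ in condition 3 belongs to $V_t$, so $|g(x)|\le AP(x)$. Since $|r(x)|\le2E|u(x)|$, the gain is at most $E^2/(4N)$.

For $x\in\mathcal X\cap\mathbb B$, we have $u(x)=0$. By (7) and the alternating series bound,
$$|r(x)|\le EN^{-1/2}\psi_{t+1}(x)\le EN^{-1/2}P(x).$$
The gain is at most $E^2/N$, with equality at $z_{t+1}$. At any maximizer we must have $P(x)=\psi_{t+1}(x)>0$. By (8), all of $V_{t+1}$ then vanishes at $x$, while $\tilde\psi_{t+1}$ does not. This proves the claim for $t+1$.

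After $N$ steps the residual is $Eu$, whose norm is $E$. ∎

## D The error lower bound (Theorem 4)

Let $q=(3,\dots,3)$. Choose a smooth $\varphi$ with $0\le\varphi\le1$, supported in $B(q,1/2)$ and equal to one on $B(q,1/4)$. In each case below, $K$ depends only on $s,d$. We first fix $K$ and the resulting $A$, and then choose a large constant $L$. We take $A_0$ to be the largest of these values of $A$.

**Part (a).** Take $\mathcal X=\Omega$, $Y=\emptyset$, and
$$\sigma(x)=\varphi(x)\cos(\lambda x^{(1)}),\qquad d\mu=\sigma\,dx,\qquad u=\lambda^{-s}\sigma,\qquad\lambda^s=L\sqrt N.$$
The density and the total variation are at most one. The Fourier transform of $\sigma$ consists of two translates of a Schwartz function, centered at $\pm\lambda e_1$. Hence $\|\sigma\|_{H^{\pm s}}\le C\lambda^{\pm s}$.

For large $\lambda$ we have $E=\lambda^{-s}\int\sigma^2\asymp\lambda^{-s}$, which gives conditions 1 and 2. Condition 3 holds for large $L$ with $g=\varphi/\|\varphi\|_W$. Lemma 4 gives $E_N\ge cN^{-1/2}$.

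**Part (b).** Let $\epsilon=1/(L\sqrt N)$ and take
$$\mathcal X=(\Omega\cap\mathbb B)\cup\bar B(q,\epsilon),\quad Y=\{q\},\quad\mu=\tfrac12(\delta_{q+\epsilon e_1}+\delta_{q-\epsilon e_1}),\quad u=|x-q|^2\varphi.$$
Condition 1 holds with $E=\epsilon^2$. Condition 2 follows from Taylor's formula and (F4).

For $x\ne q$ in the small ball, let $g$ be the normalization of $\langle\cdot-q,x-q\rangle\varphi$. Then
$$|g(x)|\ge c|x-q|,\qquad|u(x)|\le C\epsilon|g(x)|.$$
At the other points of $\mathcal X$ we have $u=0$. Thus condition 3 holds for large $L$.

It remains to show that the first node is $q$. Let $r,P$ be given by (8) with $t=0$. By the construction of the norm,
$$k(x,x)=\kappa(x,q)^2+P(x)^2,\qquad\theta_\mu=\alpha\kappa(\cdot,q)+r,$$
where $\alpha=\mu(\kappa(\cdot,q))\in[1/2,1]$ for large $L$. The initial gain at $q$ is $\alpha^2$. The gain at $x$ is strictly smaller if
$$2\alpha\kappa(x,q)r(x)+r(x)^2<\alpha^2P(x)^2.$$
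Since $|\kappa|\le1$ and $|r|\le1$ on $\mathcal X$, it suffices that $|r(x)|<P(x)^2/12$.

On the small ball, $r(x)=2E|x-q|^2$ and $P(x)\ge c|x-q|$. On $\Omega\cap\mathbb B$, we have $|r|\le E$, and $P\ge c$ by testing with $\chi$. For large $L$, the required inequality therefore holds at every $x\ne q$. Lemma 4 gives $E_N\ge E_{N+1}\ge\epsilon^2$.

**Part (c).** Let $\epsilon=1/(L\sqrt N)$ and define $h$ by $h^{\nu-1}=\epsilon$. As $\nu>2$, large $L$ ensures $\epsilon\le h/4$ and $mh\le1/4$. Take $\mathcal X=\Omega$ and $Y=\{q_0,\dots,q_m\}$, where $q_i=q+ihe_1$. Define
$$\mu_0=2^{-m}\sum_{i=0}^m\binom mi\delta_{q_i+(-1)^i\epsilon e_2},\qquad\bar\mu_0=2^{-m}\sum_{i=0}^m\binom mi\delta_{q_i}.$$
Taylor's formula gives
$$(\mu_0-\bar\mu_0)(f)=2^{-m}\epsilon\sum_i(-1)^i\binom mi\partial_2f(q_i)+O(\epsilon^2\|f\|_W).$$
By (F3) applied to $\partial_2f\in H^{s-1}$, the sum is $O(h^{\nu-1}\|f\|_W)$. Therefore
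$$|(\mu_0-\bar\mu_0)(f)|\le C\epsilon^2\|f\|_W\quad\text{for all }f\in W.\tag{9}$$

Set $u(x)=\epsilon\,(x^{(2)}-3)\,\chi(4(x-q)/h)$. Its norm is bounded by (F2), and $E=\mu_0(u)=2^{-m}\epsilon^2$. Together with (9), this gives conditions 1 and 2. Condition 3 holds for large $L$ with $g$ the normalization of $(x^{(2)}-3)\varphi$. Fix the kernel that Lemma 4 gives for $\mu_0$.

We now add mass on $Y$ so that a $\tau$-run selects $Y$ first. Order $Y$ as $y_0,\dots,y_m$, with $y_t$ maximizing the uncertainty over $Y$ given the earlier points. Call this maximum $p_t$. By (F2), $p_t\ge ch^\nu\ge c\epsilon^2$. For $\Lambda\ge2$ put
$$\tilde\mu=\mu_0+\sum_{t=0}^m\Lambda^{m+1-t}\delta_{y_t}.$$
After selecting $y_0,\dots,y_{t-1}$, the residual of $\tilde\mu$ is $\Lambda^{m+1-t}\Pi_tk_{y_t}$ plus a remainder. By (9) and the choice of $y_t$, the remainder has norm at most $C\Lambda^{m-t}p_t$.

The sine of the angle between the residual and $\Pi_tk_{y_t}$ is thus at most $C/\Lambda$. So $y_t$ gains at least a fraction $1-C^2/\Lambda^2$ of the squared error, while no node gains more than all of it. Choose $\Lambda$ so that this fraction is at least $\tau$.

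After selecting $Y$, continue exactly. The added masses no longer affect the residual, so the error remains at least $E$ for $N$ more steps. Dividing $\tilde\mu$ by its total mass, which depends only on $s,d,\tau$, proves the claim. ∎

**A single instance.** Given $\eta_N\to0$, choose increasing $N_b$ with $\eta_{N_b}\le c2^{-b}$ for $b\ge1$. Translate the instance of (a) or (b) for $N_b$ by $10be_1$, and multiply its measure by $2^{-b}$. Set the kernel to zero between different blocks. By (F1) this is a Sobolev kernel on the union, and the combined measure has all moments.

Squared errors add over blocks, and a node affects only its own block. An exact run therefore induces an exact run within each block. For $\tau<1$, choose at each step a block with the largest supremum of gains, and select a maximizer in it whenever one exists, or else a node within the factor $\tau$. In either case, block $b$ has received at most $N_b$ exact steps by time $N_b$. Its contribution gives the bounds stated after Corollary 1.

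## E Compactly supported kernels (Theorem 5)

**The uniform distribution.** Consider the uniform measure on $[0,1]^d$, any set of at most $N$ nodes in this cube, and the resulting error $E\le1$. We show that
$$E\ge cN^{-s/d},\qquad\sup_{[0,1]^d}G\ge cN^{-2s/d-1}.\tag{10}$$
The argument counts holes, in the spirit of Bakhvalov (1959) and Krieg and Sonnleitner (2020).

Divide each dyadic cube of side $h$ into $L_0^d$ equal subcubes. Call the cube *good* if every subcube has a node in its interior, and *bad* otherwise. Fix $L_0$ so large that, on a good cube, each polynomial of degree below $m$ is bounded by twice its largest absolute value at the nodes there. This is possible by Markov's inequality. By duality, evaluation at any point of a good cube is reproduced on these polynomials by node weights of absolute sum at most two. Then (F3) gives $P\le Ch^\nu$ on the cube.

Let $n_h$ be the number of bad cubes of side $h$. Place a nonnegative bump of height $h^\nu$ in an empty subcube of each. By (1) and (F2),
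$$E\ge c\sqrt{n_h}\,h^{\nu+d},\qquad\text{so}\qquad n_hh^d\le CE^2h^{-2s}.$$
Take the largest dyadic $h$ with $h^{-d}\ge2N$. At least half of these cubes are bad, which proves the first bound in (10).

Next choose a dyadic $h_0\le1$ with $h_0\asymp E^{1/s}$. If $x$ lies in a bad cube of side at least $h_0$, consider the largest one. Either it has side one or its parent is good. Consequently,
$$\int_{[0,1]^d}P\,dx\le Ch_0^\nu+C\sum_{h\ge h_0\ \rm dyadic}h^\nu n_hh^d\le Ch_0^\nu+CE^2h_0^{\nu-2s}\le CE^{\nu/s}.$$
Lemma 1 gives $\sup G\ge cE^{2+d/s}$, which proves the second bound.

In both examples below, $\mathcal X=[0,1]^d\cup\mathcal X'$ with $\mathcal X'\subset\bar B(q,1/2)$. The target is the average of the uniform measure on $[0,1]^d$ and a measure $\mu'$ on $\mathcal X'$. The two sets are more than one unit apart, so their kernel blocks do not interact.

**The signed target.** Take $\mathcal X'=\bar B(q,1/2)$ and $d\mu'=\sigma\,dx$, where $\sigma(x)=\varphi(x)\cos(\lambda x^{(1)})$. While this block has no nodes, its error is at least $c\lambda^{-s}$, by testing with $\lambda^{-s}\sigma$. Its uncertainty equals one, and
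$$\|\Phi*\sigma\|_\infty\le C\int\hat\Phi\,|\hat\sigma|\le C\lambda^{-2s}.$$
Its gains are therefore at most $C\lambda^{-4s}$. Choose $\lambda^{4s}=LN^{2s/d+1}$ with $L$ large depending on $\tau$. By (10), no $\tau$-run enters this block in its first $N$ steps. Hence $E_N\ge c\lambda^{-s}$, as required.

**The probability measure.** Take $\mathcal X'=\{q,q\pm\epsilon e_1\}$, and let $\mu'$ be uniform on the two outer points. We have $\Phi(te_1)=1-at^2+o(t^2)$ with $a>0$. The embedding of $\mu'$ equals $1-a\epsilon^2+o(\epsilon^2)$ at $q$, and $1-2a\epsilon^2+o(\epsilon^2)$ at the outer points. For small $\epsilon$, the unique best first node of this block is therefore $q$.

After selecting $q$, the error $E'$ for $\mu'$ is of order $\epsilon^2$. The upper bound follows from (F4), and the lower bound from testing with $|x-q|^2\varphi$. By symmetry and (2), the residual equals $E'^2$ at both outer points. Their uncertainty is at least $c\epsilon$, by testing with $(x^{(1)}-3)\varphi$. Their gains are thus at most $C\epsilon^6$.

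Choose $\epsilon^6=N^{-2s/d-1}/L$ with $L$ large. By (10), an exact run selects neither outer point in its first $N$ steps. The same holds for a $\tau$-run that, at each step, enters a block with the largest supremum of gains and maximizes exactly within $\mathcal X'$. Hence $E_N\ge c\epsilon^2\ge c'N^{-2s/(3d)-1/3}$. ∎
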